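# The Price of a First-Order Expansion: Sharp Limits for DROP in Sparse Gaussian Regression and Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein distributionally robust objectives are often replaced by their first-order expansion in the radius. The DROP estimator of Shen et al. (2026) arises in this way from the square-root Lasso. We determine what the omitted term costs. Consider regression with a standard Gaussian design, Gaussian noise of variance $\sigma^2$, polynomially many predictors, and an $s$-sparse signal of $\ell_1$-norm $L$. The smallest prediction error over all tuning parameters and all stationary points is asymptotic to $\sigma^2(p/n)\,\mathbb E(|Z|-\sigma\sqrt n/L)_+^2$, with $Z$ standard normal, whenever this quantity lies polynomially between $\sigma^2s/n$ and $\sigma^2$. In the worst case over signals, no other transport norm does better. For coefficients of size $\sigma$ and polynomially large $p/s$ and $n/s$, the sparse rate requires $n\gtrsim s^2\log p$, whereas the unexpanded objective needs only $n\gtrsim s\log p$. If $p/n$ grows polynomially, $L=\sigma\sqrt{n/(2\log(p/n))}$ is the sharp threshold for a consistent stationary point to exist, and no norm or Wasserstein order raises it in the worst case. In well-conditioned Gaussian graphical models of degree $o(n/\log^2p)$, DROP is consistent for average nodewise prediction once $n\ge p$, and it has no minimizer when $n<p$. We also give graphs of degree one with very strong edges that no local minimizer recovers, although the unexpanded objective does.

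**Keywords:** Distributionally robust optimization, Variation regularization, Square-root Lasso, Gaussian graphical model, Lower bounds, Phase transition

## 1. Introduction

Distributionally robust optimization protects an estimator by minimizing its worst expected loss over a ball of distributions. For Wasserstein balls, the worst-case loss is approximately the empirical loss plus a gradient penalty (Gao et al., 2024). The remainder is of second order in the radius, and the radius shrinks with the sample size, so it is tempting to discard the remainder.

Shen et al. (2026) take this step for Gaussian graphical models (GGMs). Write $r(\beta)$ for the root mean squared residual of a regression. They start from the robust objective $(r(\beta)+\frac\lambda2\|\beta\|_1)^2$ and omit its term in $\lambda^2$. This leaves the DROP objective

$$F_\lambda(\beta)=r(\beta)^2+\lambda\,r(\beta)\|\beta\|_1, \tag{1}$$

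which they sum over the nodewise regressions. Their single-task prediction bound contains a term of order $\lambda\|\beta^*\|_1$, and they do not obtain the sparse rate $\sigma^2s\log p/n$ of the square-root Lasso. It is not clear from their analysis whether the proof or the estimator is responsible.

An example, which follows from Corollary 1, shows that the estimator can be responsible. Take a standard Gaussian design, unit noise variance, $p=n^{0.9}$, and $s=n^{0.6}$ coefficients equal to $\pm1$. The square-root Lasso has prediction error $O_P(n^{-0.4}\log n)$. Every stationary point of (1), for every $\lambda$, has error at least $(1-o_P(1))p/n$, which is the error of ordinary least squares. With $p=n^2$, every stationary point is inconsistent. If the coefficients are *reduced* to $\pm n^{-0.2}$, the sparse rate becomes attainable in both cases.

This leads to three questions. (i) What is the best error that any tuning of DROP can achieve? (ii) Can another transport norm or Wasserstein order remove the loss? (iii) When does the graph estimator work?

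Our contributions are as follows.

- **Lower Bounds for Every Norm:** For Gaussian designs of polynomial dimension, we bound the error of all stationary points, at all radii simultaneously. For each transport norm the bounds hold at some sparse signal, and for DROP they hold at every signal of the given sparsity and $\ell_1$-norm. The inconsistency bound also covers every Wasserstein order (Theorem 1).
- **Matching Upper Bounds:** In the same model, DROP attains the lower bound with the exact constant, and it attains the consistency threshold. This holds for its global minimizer up to $p=n-1$, and for a local minimizer when $p\ge n$ (Theorem 2 and Corollary 1).
- **Thresholds for Graphs:** For sparse, well-conditioned GGMs, a single observation separates nonexistence of the estimator from consistency (Theorem 3). For independent pairs with correlation $\rho\to1$, we locate the threshold for exact recovery by a local minimizer at $n(1-\rho^2)=2\log p$ (Theorem 4).

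Section 2 reviews earlier work, and Section 3 defines the objectives. Section 4 states the results. Section 5 explains which algorithms they cover, and Section 6 concludes. All proofs are in the Appendix.

## 2. Background and Related Work

### 2.1 Exact Distributionally Robust Estimators

Blanchet et al. (2019) identified order-two Wasserstein robust regression with the square-root Lasso. For Gaussian designs, that estimator has error $O_P(\sigma^2s\log p/n)$ once $n\gtrsim s\log p$, whatever the size of the coefficients (Belloni et al., 2011). Liu and Wang (2017) used it within the nodewise approach of Meinshausen and Bühlmann (2006). Fast rates are also known for order infinity (Xie and Huo, 2024) and for intermediate orders (Stefansson et al., 2026). Xie (2026) proved selection consistency for an adversarial precision matrix estimator. All these objectives retain a second-order term.

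### 2.2 Variation and Gradient Regularization

Gao et al. (2024) and Bartl et al. (2021) justify the first-order expansion for small radii. Its adversarial counterpart is input gradient regularization (Simon-Gabriel et al., 2019). Roth et al. (2019) and Ma et al. (2020) argue that first-order penalties can be inadequate against attacks. Our question concerns accuracy on clean data. An inaccurate expansion does not settle it, since a different radius or norm might compensate for the missing term.

### 2.3 Lower Bounds for Penalized Regression

The closest work is Bellec (2018). His noise barrier shows that a Lasso with too small a penalty has large error, even under data-driven tuning. We borrow his idea of testing the optimality condition in a direction built from the noise. For the Lasso, a larger penalty removes this barrier. We show that for first-order robust objectives neither the radius nor the norm can remove it.

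Our inconsistency bound uses the fact that a Gaussian polytope contains a large Euclidean ball (Gluskin, 1989; Wojtaszczyk, 2010). To leading order, our consistency threshold is the least $\ell_1$-norm needed to interpolate pure noise, which Wang et al. (2022) study in detail. Upper bounds for the Lasso below the universal penalty level appear in Bellec et al. (2018). Convex arguments of that kind do not control the global minimizer of (1).

## 3. The First-Order Methodology

### 3.1 Model Overview

Let $y=X\beta^*+\varepsilon$ with $X\in\mathbb R^{n\times p}$. Define

$$r(\beta)=\frac{\|y-X\beta\|_2}{\sqrt n},\qquad \mathcal E(\beta)=\frac1n\|X(\beta-\beta^*)\|_2^2 .$$

Suppose the predictors are transported at a cost given by a norm whose dual is $N$. For the squared loss and Wasserstein order $q$, the first-order objective is

$$F_{\lambda,N,B}(\beta)=r(\beta)^2+\lambda\,B(y-X\beta)\,N(\beta). \tag{2}$$

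Here $B(e)=n^{-1/q^*}\|e\|_{q^*}$ with $1/q+1/q^*=1$, and $\lambda>0$ is twice the radius. We allow $B$ to be any norm on $\mathbb R^n$. For order two, $B(y-X\beta)=r(\beta)$, and we write $F_{\lambda,N}$. Taking also $N=\|\cdot\|_1$ gives (1).

A point is *stationary* if all its one-sided directional derivatives are nonnegative. Every local minimizer is stationary.

### 3.2 The Effective Penalty

**Proposition 1.** *Let $\hat\beta$ be a stationary point of (2) with residual $e=y-X\hat\beta\ne0$, and let $N(h)\le N(\hat\beta)$.*

*(i) (Any Order). We have $Xh\ne e$.*

*(ii) (Order Two). For $F_{\lambda,N}$, we have $\langle e,Xh\rangle\le\|e\|_2^2$.*

*(iii) (DROP). For $F_\lambda$,*

$$\frac{X^\top e}{\|e\|_2}\in\hat\tau\,\partial\|\hat\beta\|_1,\qquad \hat\tau=\frac{\sqrt n}{2/\lambda+\|\hat\beta\|_1/r(\hat\beta)}. \tag{3}$$

The square-root Lasso satisfies the same inclusion with threshold $\lambda\sqrt n/2$, which can be made as large as needed. The threshold in (3) stays below $\sqrt n\,r(\hat\beta)/\|\hat\beta\|_1$ for every $\lambda$. A strong signal therefore weakens the penalty on all coordinates.

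### 3.3 The Graph Estimator

For $K\succ0$, let $\beta^{(i)}_j(K)=-K_{ij}/K_{ii}$ for $j\ne i$, and let $r_i(K)=\|X_i-X_{-i}\beta^{(i)}(K)\|_2/\sqrt n$. Shen et al. (2026, Section 3.3) define their estimator by minimizing

$$G_\lambda(K)=\sum_{i=1}^p\Big\{r_i(K)^2+\lambda\,r_i(K)\|\beta^{(i)}(K)\|_1\Big\} \tag{4}$$

over $K\succ0$. We apply (4) directly to mean-zero Gaussian data.

## 4. Statistical Limits of DROP

Throughout, "with high probability" means with probability tending to one.

### 4.1 Single-Task Learning

**Assumption 1.** The entries of $X$ are independent $\mathcal N(0,1)$ variables, and $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$.

**Assumption 2.** For a fixed $\zeta\in(0,1)$, we have $p\le n^{1/\zeta}$ and $1\le s\le\min\{p,n^{1-\zeta}\}$ as $n\to\infty$.

Let $m(t)=\mathbb E(|Z|-t)_+^2$ with $Z\sim\mathcal N(0,1)$. Let $\Theta(s,L)$ be the set of vectors with exactly $s$ nonzero entries, each equal to $\pm L/s$.

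**Theorem 1.** *Let Assumptions 1 and 2 hold. Fix $\delta\in(0,1)$, and let $L>0$ and $t\ge\sigma\sqrt n/L$ be deterministic. In each case below, for every norm $N$ there is a signal $\beta^*\in\Theta(s,L)$, chosen from $X$ and $N$ without reference to $\varepsilon$, for which the conclusion holds with high probability.*

*(i) (Prediction Error Bound). If $sn^\zeta\le p\,m(t)\le n^{1-\zeta}$, then for all $\lambda>0$, every stationary point of $F_{\lambda,N}$ satisfies*

$$\mathcal E(\hat\beta)\ge(1-\delta)\,\sigma^2\,\frac{p\,m(t)}n .$$

*(ii) (Inconsistency). If $p\ge n^{1+\zeta}$ and $t\le(1-\delta)\sqrt{2\log(p/n)}$, then for all $\lambda>0$ and all norms $B$, every stationary point of $F_{\lambda,N,B}$ satisfies $\mathcal E(\hat\beta)\ge\delta^2\sigma^2/49$.*

*The exceptional event does not depend on $N$. For $N=\|\cdot\|_1$, both conclusions hold for every $\beta^*$ with $\|\beta^*\|_0\le s$ and $\|\beta^*\|_1=L$.*

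**Remark 1.** The norm may be learned from the design. The radius and the stationary point may be chosen by an oracle who knows $\beta^*$.

The next theorem shows that DROP attains these limits.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\beta^*$ be deterministic with $\|\beta^*\|_0\le s$ and $\|\beta^*\|_1=L$. For a deterministic $0<\lambda\le(\log n)^2/\sqrt n$, put $\tau=\sqrt n/(2/\lambda+L/\sigma)$, and suppose $p\,m(\tau)\le n^{1-\zeta}$.*

*(i) (Global Minimizers). If $p\le n-1$, every global minimizer of $F_\lambda$ satisfies*

$$\sqrt{\mathcal E(\hat\beta)}\le(1+o_P(1))\,\sigma\sqrt{\frac{p\,m(\tau)}n}+O_P\Big(\sigma(1+\tau)\sqrt{\frac sn}\Big). \tag{5}$$

*(ii) (Local Minimizers). If $p\ge n$, the global minimizers are almost surely the solutions of $X\beta=y$, and their error is $\|\varepsilon\|_2^2/n$. With high probability there is a local minimizer satisfying (5).*

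**Remark 2.** When $p=n-1$, there are fits with $r(\beta)$ of order $n^{-1/2}$, for which the weight on the penalty almost vanishes. Lemma 3 excludes them by bounding the product of the residual norm and the coefficient norm from below.

**Corollary 1.** *Let Assumption 1 hold, with $\log p/\log n\to a$ and $\log s/\log n\to b$, where $0\le b<\min\{a,1\}$ and $a<\infty$. Let $\beta^*$ be deterministic with $\|\beta^*\|_0\le s$ and $\|\beta^*\|_1=L>0$. Put $t=\sigma\sqrt n/L$ and suppose $t^2/(2\log n)\to g\in[0,\infty]$. Let $R$ be the infimum of $\mathcal E$ over all $\lambda>0$ and all stationary points of $F_\lambda$.*

*(i) (Sparse Rate). If $g>a-b$, then $R=O_P(\sigma^2s\log(p/s)/n)$.*

*(ii) (Exact Error). If $a-1<g<a-b$, then $R=(1+o_P(1))\,\sigma^2p\,m(t)/n$, and $p\,m(t)/n=n^{a-1-g+o(1)}$.*

*(iii) (Inconsistency). If $g<a-1$, then $R\ge c\sigma^2$ with high probability, for some constant $c>0$.*

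**Remark 3.** For $s$ coefficients equal to $\pm\sigma$, we have $t^2=n/s^2$. The sparse rate is then attainable if $n\ge(2+\delta)s^2\log(p/s)$, and it is missed by a power of $n$ if $n\le(2-\delta)s^2\log(p/s)$. At the boundary $g=a-1$, the latter claim follows from Theorem 1(i) with a slightly larger $t$.

**Remark 4.** Let $\sigma=1$. The bound of Shen et al. (2026, Section 4.1) requires $\lambda\gtrsim\sqrt{\log p/n}$, so it can tend to zero only if $L=o(\sqrt{n/\log p})$. Within that range, Corollary 1(i) gives the sparse rate. When $a>1$, Corollary 1(iii) shows that no analysis can extend consistency beyond a constant multiple of $\sqrt{n/\log p}$.

### 4.2 Multi-Task Learning

Now let the rows of $X$ be independent $\mathcal N(0,\Sigma)$ vectors, and let $K^*=\Sigma^{-1}$. Write $\varepsilon^{(i)}=X_i-X_{-i}\beta^{(i)}(K^*)$ and

$$\mathcal E_i(K)=\frac1n\big\|X_{-i}\big(\beta^{(i)}(K)-\beta^{(i)}(K^*)\big)\big\|_2^2 .$$

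**Assumption 3.** The eigenvalues of $\Sigma$ lie in $[1/M,M]$ for a fixed $M$, and the graph of $K^*$ has maximum degree at most $d$, where $d\ge1$.

**Theorem 3.**

*(i) (Failure for $n<p$). If $n<p$, then almost surely, for every $\lambda>0$, the infimum of $G_\lambda$ is zero and is not attained. Along every minimizing sequence, $\mathcal E_i(K)\to\|\varepsilon^{(i)}\|_2^2/n$ for all $i$.*

*(ii) (Error Bound for $n\ge p$). Let Assumption 3 hold and fix $\alpha\in(0,1)$. There are constants $A,c_0,C>0$, depending only on $\alpha$ and $M$, with the following property. Suppose $n\ge p$ and $A\log p/\sqrt n\le\lambda\le c_0/\sqrt d$. With probability at least $1-\alpha-o(1)$ as $p\to\infty$, every $K\succ0$ with $G_\lambda(K)\le G_\lambda(K^*)$ satisfies*

$$\frac1p\sum_{i=1}^p\mathcal E_i(K)\le C\lambda^2d .$$

*If $n\ge2p$, the factor $\log p$ in the condition on $\lambda$ can be replaced by $\sqrt{\log p}$.*

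Without the eigenvalue bound, the obstruction of Section 4.1 appears already at degree one.

**Assumption 4.** The variables form $p/2$ independent pairs, each with unit variances and correlation $\rho\in[1/2,1)$. Moreover, $p\to\infty$ and $n/\log p\to\infty$.

**Theorem 4.** *Under Assumption 4, each of the following holds with high probability.*

*(i) (No Recovery). If $n(1-\rho^2)\le\kappa\log p$ for a fixed $\kappa<2$, then for no $\lambda>0$ does $G_\lambda$ have a local minimizer with the true graph.*

*(ii) (Sharpness). If $n(1-\rho^2)=\kappa\log p$ for a fixed $\kappa>2$, then $G_1$ has a local minimizer with the true graph.*

*(iii) (Unexpanded Objective). For any sequence $\rho\in[1/2,1)$ and $\lambda=6\sqrt{\log p/n}$, the objective $\sum_i\big(r_i(K)+\frac\lambda2\|\beta^{(i)}(K)\|_1\big)^2$ attains its minimum over $K\succ0$, and all its minimizers have the true graph.*

**Remark 5.** Statement (i) permits $n$ to be arbitrarily large relative to $p$. Hence no sample size depending only on the dimension, the degree and a lower bound on the nonzero partial correlations guarantees recovery by (4).

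## 5. Computational Implications

The lower bounds cover every algorithm that returns a stationary point of (2) or a local minimizer of (4). This includes methods that differentiate through the penalty and converge to such a point.

Freezing the weight gives a different procedure. Consider the iteration

$$\beta^{k+1}\in\arg\min_\beta\big\{r(\beta)^2+\lambda\,r(\beta^k)\|\beta\|_1\big\}.$$

A point with residual $e\ne0$ is a fixed point exactly when $X^\top e/\|e\|_2\in(\lambda\sqrt n/2)\,\partial\|\beta\|_1$. This is the optimality condition of the square-root Lasso, and the iteration is that of Sun and Zhang (2012). Freezing the weight thus restores the omitted term.

Algorithm 1 of Shen et al. (2026) also freezes its weights within each sweep, so its output need not minimize (4). Our results concern the estimators that they define and analyze, and do not contradict their simulations.

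## 6. Discussion

The second-order term keeps the effective penalty from weakening as the signal grows. In the Gaussian regression model studied here, no choice of radius or norm replaces it in the worst case. Retaining it also makes the single-task problem convex.

Some questions remain. We obtain the exact error only for order two and an isotropic design, and for other orders we prove only the inconsistency bound. We also do not know whether the extra logarithmic factor in Theorem 3(ii) is necessary at $n=p$.

## Appendix A. Proof of Proposition 1

Write $r=r(\hat\beta)>0$. If $Xh=e$, then for $0<x<1$,

$$F_{\lambda,N,B}(\hat\beta+xh)\le(1-x)^2r^2+\lambda(1-x)(1+x)B(e)N(\hat\beta).$$

The directional derivative is at most $-2r^2<0$, which proves (i).

For order two, the derivative of $r$ in direction $h$ is $-\langle e,Xh\rangle/(nr)$. Stationarity therefore reads

$$(2r+\lambda N(\hat\beta))\frac{\langle e,Xh\rangle}{nr}\le\lambda r\,N'(\hat\beta;h)\quad\text{for all }h.$$

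Since $N'(\hat\beta;h)\le N(h)$, this gives (ii). Since $N'(\hat\beta;\cdot)$ is the support function of $\partial N(\hat\beta)$, it also gives (iii). ∎

## Appendix B. Technical Lemmas

Constants $c,C>0$ may change from line to line. We use two published bounds for an $n\times k$ standard Gaussian matrix with $k\le n$.

- With probability at least $1-2e^{-x^2/2}$, all its singular values lie within $\sqrt k+x$ of $\sqrt n$ (Davidson and Szarek, 2001, Theorem II.13).
- Its least singular value is at most $x(\sqrt n-\sqrt{k-1})$ with probability at most $(Cx)^{n-k+1}+e^{-cn}$ (Rudelson and Vershynin, 2009, Theorem 1.1).

The first lemma is standard. Its second part goes back to Kashin (1977), and the blocking argument is that of Candès et al. (2006).

**Lemma 1.** *The following hold with high probability.*

*(a) Under Assumptions 1 and 2, for any fixed $c\in(0,1/2)$, we have $\|Xh\|_2=(1+o(1))\sqrt n\|h\|_2$ uniformly over $h$ with $\|h\|_1\le n^{1/2-c}\|h\|_2$.*

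*(b) If $p\le n$ and the rows of $X$ are independent $\mathcal N(0,\Sigma)$ with eigenvalues in $[1/M,M]$, then $\|h\|_2\le C_M(\|Xh\|_2+\|h\|_1)/\sqrt n$ for all $h$.*

*Proof.* Split $h$ into blocks $h_1,h_2,\dots$ of $k$ coordinates in decreasing order of magnitude. Then $\sum_{l\ge2}\|h_l\|_2\le\|h\|_1/\sqrt k$. Apply the Davidson–Szarek bound to all supports of size $\min\{k,p\}$.

For (a), take $k=\lceil n^{1-c}\rceil$ and $x=n^{1/2-c/4}$. The union bound gives the claim for $k$-sparse vectors. It extends to $h$ because $\|h\|_1/\sqrt k=o(\|h\|_2)$.

For (b), take $x=\sqrt n/4$ and $k=\lfloor c_1n\rfloor$, where $c_1\le1/16$ is so small that $\binom nk\le e^{n/64}$. Whitening each support shows that $\|Xh\|_2/(\sqrt n\|h\|_2)\in[1/(2\sqrt M),2\sqrt M]$ for all nonzero $k$-sparse $h$. The triangle inequality over the blocks completes the proof. ∎

**Lemma 2.** *Let $m_j(x)=\mathbb E(|Z|-x)_+^j$. For $j\in\{1,2,4\}$ and $x\ge-2$,*

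$$m_j(x)\asymp e^{-x^2/2}(3+x)^{-j-1},\qquad |(\log m)'(x)|\le C(3+x).$$

*If $z\sim\mathcal N(0,I_p)$ and $V(x)^2=\sum_j(|z_j|-x)_+^2$, then $V(x)=\sqrt{p\,m(x)}+O_P(1)$ for any deterministic sequence $x\ge-2$.*

*Proof.* For $x\ge0$, we have $m_j(x)=\sqrt{2/\pi}\,e^{-x^2/2}\int_0^\infty w^je^{-xw-w^2/2}dw$, which gives the first claim. It extends to $[-2,0]$ by continuity and positivity. The second claim follows from $m'=-2m_1$. Finally, $V^2$ has mean $pm$ and variance at most $pm_4\le Cpm$. Apply Chebyshev's inequality and $|V-\sqrt{pm}|\le|V^2-pm|/\sqrt{pm}$. ∎

The next lemma controls nearly interpolating fits. It uses the linear growth of the small singular values of a square Gaussian matrix, which is due to Szarek (1991).

**Lemma 3.** *Let $W$ be standard Gaussian with $n$ rows and at most $n$ columns. Let $u_1,\dots,u_J$ be fixed unit vectors, with $J\le n$. For each $\alpha\in(0,1)$ there is $H=H(\alpha)$ such that, with probability at least $1-\alpha-o(1)$, for all $i$ and all vectors $b$,*

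$$\langle u_i,b\rangle^2\le H\Big\{\varrho+(\log J)\min\big(\varrho,\|b\|_2^2/n\big)\Big\},\qquad \varrho=\frac{\|Wb\|_2\|b\|_2}{\sqrt n}.$$

*Proof.* By appending columns, we may assume that $W$ is square. Let $s_1\le\dots\le s_n$ be its singular values. By the Courant–Fischer theorem, $s_j$ is at least the least singular value of the first $n-j+1$ columns. Apply the Rudelson–Vershynin bound with $\sqrt n-\sqrt{n-j}\ge j/(2\sqrt n)$, and sum over $j$. With probability at least $1-\alpha/2-o(1)$,

$$s_j\ge c_\alpha j/\sqrt n\quad\text{for all }j.$$

Let $w$ be the coordinates of $u_i$ in the basis of right singular vectors. Up to signs, $w$ is distributed as $g/\|g\|_2$ with $g\sim\mathcal N(0,I_n)$. We have $\mathbb P(\chi_k^2>x)\le2^{k/2}e^{-x/4}$ and $\mathbb P(\chi^2_n<n/2)\le e^{-n/16}$. So with probability at least $1-\alpha/2-o(1)$,

$$\sum_{j\le k}w_j^2\le\frac{C_\alpha k+8\log J}n\quad\text{for all }k\text{ and }i.$$

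For $x>0$, put $a_j=(c_\alpha^2j^2/n+x^2)^{-1}$. These weights decrease, so summation by parts gives

$$\sum_j\frac{w_j^2}{s_j^2+x^2}\le\frac{C_\alpha}n\sum_ja_j+\frac{8\log J}n\,a_1 .$$

Here $\sum_ja_j\le\pi\sqrt n/(2c_\alpha x)$ by comparison with an integral, and $a_1\le\min\{\sqrt n/(2c_\alpha x),x^{-2}\}$. By the Cauchy–Schwarz inequality,

$$\langle u_i,b\rangle^2\le\big(\|Wb\|_2^2+x^2\|b\|_2^2\big)\sum_j\frac{w_j^2}{s_j^2+x^2}.$$

For $b\ne0$, take $x=\|Wb\|_2/\|b\|_2$. ∎

The last lemma selects a difficult signal for a given norm. Comparing support functions shows that the convex hull of $\Theta(s,L)$ is

$$\mathcal C=\{h:\|h\|_1\le L,\ \|h\|_\infty\le L/s\}.$$

We also use the elementary fact that, for $s$-sparse $\beta^*$ and $\Delta=\beta-\beta^*$,

$$\|\beta\|_1-\|\beta^*\|_1\ge\|\Delta\|_1-2\sqrt s\|\Delta\|_2. \tag{6}$$

**Lemma 4.** *For every $X$, every norm $N$ and every $\eta>0$, some $\beta^*\in\Theta(s,L)$ has the following property. Whenever $\mathcal E(\beta)\le\eta^2$ and $h\in\mathcal C$, there is $h'$ with*

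$$N(h')\le N(\beta),\qquad\|X(h'-h)\|_2\le2\eta\sqrt n. \tag{7}$$

*For $N=\|\cdot\|_1$, under Assumptions 1 and 2, with high probability every $s$-sparse $\beta^*$ with $\|\beta^*\|_1=L$ has this property.*

*Proof.* Define $N_\eta(h)=\min\{N(h'):\|X(h'-h)\|_2\le\eta\sqrt n\}$. This function is convex. Let $\beta^*$ maximize it over the finite set $\Theta(s,L)$, and hence over $\mathcal C$. Then $N_\eta(h)\le N_\eta(\beta^*)\le N(\beta)$, which proves (7).

Now let $N=\|\cdot\|_1$. If $\|\beta\|_1\ge L$, take $h'=h$. Otherwise (6) gives $\|\Delta\|_1\le2\sqrt s\|\Delta\|_2$. By Lemma 1(a),

$$L-\|\beta\|_1\le\sqrt s\|\Delta\|_2\le(1+o(1))\sqrt s\,\eta .$$

The same lemma and convexity give $\|Xh\|_2\le(1+o(1))L\sqrt{n/s}$ on $\mathcal C$. So $h'=h\|\beta\|_1/L$ satisfies (7). ∎

## Appendix C. Proof of Theorem 1

Here and in Appendix D, we rescale $(y,\beta)$ so that $\sigma=1$. Put $r_0=\|\varepsilon\|_2/\sqrt n$ and $z=X^\top\varepsilon/\|\varepsilon\|_2$. Then $z\sim\mathcal N(0,I_p)$. With high probability, $|r_0-1|\le n^{-1/3}$ and $\|z\|_\infty\le\log n$. All events used in this proof depend only on $(X,\varepsilon)$.

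**Statement (i).** Let $Q=p\,m(t)$ and $\eta^2=(1-\delta)Q/n$, and choose $\beta^*$ by Lemma 4. Define $v_j=\operatorname{sign}(z_j)(|z_j|-t)_+$.

Since $Q\ge n^\zeta$, Lemma 2 gives $t=O(\sqrt{\log n})$ and $\mathbb E\|v\|_1\le C(3+t)Q$. Hence, with high probability,

$$\|v\|_2^2=(1+o(1))Q,\qquad\|v\|_1\le Q\log n,\qquad\frac{\|v\|_\infty}{\|v\|_1}\le\frac{\|v\|_\infty^2}{\|v\|_2^2}\le\frac1s .$$

Thus $h=\sqrt n\,v/(t\|v\|_1)$ belongs to $\mathcal C$. Since $Q\le n^{1-\zeta}$, Lemma 1(a) gives $\|Xv\|_2=(1+o(1))\sqrt{nQ}$.

Suppose a stationary point has $\mathcal E(\hat\beta)\le\eta^2$. Its residual $e=\varepsilon-X\Delta$ is nonzero because $\eta<r_0$. Take $h'$ from (7). By Proposition 1(ii),

$$\langle\varepsilon,Xh\rangle=\langle e,Xh'\rangle+\langle e,X(h-h')\rangle+\langle X\Delta,Xh\rangle\le n(r_0+\eta)(r_0+3\eta)+\eta\sqrt n\|Xh\|_2 .$$

Substitute $\langle\varepsilon,Xv\rangle=\sqrt n\,r_0(\|v\|_2^2+t\|v\|_1)$ and multiply by $t\|v\|_1/n$. This yields

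$$r_0\|v\|_2^2\le\eta\|Xv\|_2+t\|v\|_1\big\{(r_0+\eta)(r_0+3\eta)-r_0\big\}.$$

The expression in braces is $O(n^{-1/3}+n^{-\zeta/2})$, so the last term is $o(Q)$. Dividing by $Q$ gives $1\le\sqrt{1-\delta}+o(1)$, a contradiction.

**Statement (ii).** Let $u=(1-\delta/2)\sqrt{2\log(p/n)}$, so that $u/t\ge1+\delta/2$. We claim that, with high probability,

$$\max_{h\in\mathcal C}\langle\psi,Xh\rangle\ge Lu\ge(1+\delta/2)\sqrt n\quad\text{for every unit vector }\psi. \tag{8}$$

For fixed $\psi$, the number of $j$ with $|\langle\psi,X_j\rangle|>u+1$ is binomial. Its mean is

$$n^{1+o(1)}(p/n)^{1-(1-\delta/2)^2}\ge n^{1+\zeta\delta/2}$$

for large $n$. By Chernoff's bound, this number is below $s$ with probability at most $\exp(-n^{1+\zeta\delta/2}/8)$. Take a union bound over a $1/(2\sqrt n)$-net of the sphere of size at most $(1+4\sqrt n)^n$. With high probability all columns have norm at most $2\sqrt n$. So every unit $\psi$ has at least $s$ columns with $|\langle\psi,X_j\rangle|\ge u$, which proves (8).

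Take $\eta=\delta/7$, choose $\beta^*$ by Lemma 4, and suppose a stationary point has $\mathcal E(\hat\beta)\le\eta^2$. By (7) and (8), the compact convex set $\{Xh':N(h')\le N(\hat\beta)\}$ has support function at least $(1+\delta/2-2\eta)\sqrt n$ on the unit sphere. It therefore contains the centered ball of that radius. For large $n$,

$$0<(r_0-\eta)\sqrt n\le\|e\|_2\le(r_0+\eta)\sqrt n<(1+\delta/2-2\eta)\sqrt n .$$

So $e$ is a nonzero element of this set, contrary to Proposition 1(i). ∎

## Appendix D. Proofs of Theorem 2 and Corollary 1

Write $r=r(\beta)$, $\Delta=\beta-\beta^*$ and $D=\sqrt{\mathcal E(\beta)}$. Direct expansion gives

$$F_\lambda(\beta)-F_\lambda(\beta^*)=(r+r_0+\lambda L)\big\{r-r_0+\omega(\|\beta\|_1-L)\big\},\qquad\omega=\frac{\lambda r}{r+r_0+\lambda L}. \tag{9}$$

Expanding the residual, and projecting it onto $\varepsilon$, gives

$$r^2=r_0^2-\frac{2r_0\langle z,\Delta\rangle}{\sqrt n}+D^2,\qquad r\ge r_0-\frac{\langle z,\Delta\rangle}{\sqrt n}. \tag{10}$$

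Note that $\tau\le(\log n)^2$, and that $\langle z,\Delta\rangle\le x\|\Delta\|_1+V(x)\|\Delta\|_2$ for every $x$.

**Step 1: Points with a large residual.** Fix $\theta\in(0,1)$. By Lemma 2,

$$p\,m(\theta\tau-2)\le C_\theta\,p\,e^{-\theta^3\tau^2/2}\le C_\theta(3+\tau)^3p^{1-\theta^3}n^{(1-\zeta)\theta^3}.$$

If $p<n$, this is at most $n^{1-c}$ for every fixed $\theta$. If $p\ge n$, we fix $\theta$ close enough to one for the same bound to hold.

Consider any $\beta$ with $F_\lambda(\beta)\le F_\lambda(\beta^*)$ and $r\ge\theta r_0$. Then $\omega\le\lambda$, and $\sqrt n\,\omega\ge\theta\min\{r_0,1\}\tau\ge\theta\tau-1$. Equations (6), (9) and (10) give

$$(\theta\tau-1)\|\Delta\|_1\le\langle z,\Delta\rangle+2\lambda\sqrt{ns}\,\|\Delta\|_2 .$$

Hence, with high probability,

$$\|\Delta\|_1\le\big\{V(\theta\tau-2)+2\lambda\sqrt{ns}\big\}\|\Delta\|_2\le n^{1/2-c}\|\Delta\|_2 .$$

Lemma 1(a) yields $\|\Delta\|_2=(1+o(1))D$. By (6) and (9), $r-r_0\le2\lambda\sqrt s\|\Delta\|_2$. Also $r+r_0\le2r_0+D$. Substituting in (10),

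$$D^2\le2\lambda\sqrt s\,(2r_0+D)\|\Delta\|_2+\frac{2r_0\|z\|_\infty\|\Delta\|_1}{\sqrt n}\le n^{-c}(1+D)D .$$

After decreasing $c$, all such $\beta$ satisfy

$$D\le n^{-c},\qquad|r-1|\le n^{-c},\qquad\|\Delta\|_1\le n^{1/2-c}. \tag{11}$$

**Step 2: The exact constant.** Suppose such a point is also stationary. Since $L/\sqrt n\le1/\tau$, the threshold in (3) satisfies

$$\Big|\frac1{\hat\tau}-\frac1\tau\Big|\le\frac{\|\Delta\|_1}{r\sqrt n}+\frac1\tau\Big|\frac1r-1\Big| .$$

By (11), $\tau'=\hat\tau r/r_0$ lies within $\gamma=n^{-c}$ of $\tau$, for a smaller $c$. Take the inner product of (3) with $\Delta$. The subgradient inequality and (6) give

$$\frac{\sqrt nD^2}{r_0}\le\langle z,\Delta\rangle-\tau'\big(\|\Delta\|_1-2\sqrt s\|\Delta\|_2\big)\le\big\{V(\tau-\gamma)+2(\tau+\gamma)\sqrt s\big\}\|\Delta\|_2 .$$

Lemma 2 gives $V(\tau-\gamma)=(1+o(1))\sqrt{p\,m(\tau)}+O_P(1)$. Since $\|\Delta\|_2=(1+o(1))D$, this proves (5) for the point.

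**Step 3: The case $p\ge n$.** Almost surely $X$ has full row rank, and $F_\lambda\ge0$ vanishes exactly when $X\beta=y$. This identifies the global minimizers.

On the closed set $\{r\ge\theta r_0\}$, which contains $\beta^*$, we have $F_\lambda\ge\lambda\theta r_0\|\beta\|_1$. So the minimum over this set is attained. By (11), it is attained in the interior. The minimizer is therefore a local minimizer of $F_\lambda$, and Step 2 applies.

**Step 4: The case $p\le n-1$.** Global minimizers exist because $X$ has full column rank. Fix $\alpha\in(0,1)$. It suffices to find $\theta\le1/2$ such that, with probability at least $1-\alpha-o(1)$, every $\beta$ with $r<\theta r_0$ has $F_\lambda(\beta)>F_\lambda(\beta^*)$.

If $p\le n/2$, then $\min_\beta r^2\sim\chi^2_{n-p}/n$ exceeds $1/3$ with high probability, and no such $\beta$ exists.

If $p>n/2$, then $m(\tau)\le2n^{-\zeta}$, so $\tau\to\infty$. Apply Lemma 3 with $W=[\varepsilon,X]$, $J=1$, $u_1$ the first coordinate vector, and $b=(1,-\Delta)$. Since $D\le r+r_0\le3$, Lemma 1(b) gives

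$$1\le Hr(1+\|\Delta\|_2)\le CHr\big(1+\|\Delta\|_1/\sqrt n\big).$$

For small enough $\theta$, it follows that $r\|\Delta\|_1\ge\sqrt n/(2CH)$. As $r\le1$, we obtain $F_\lambda(\beta)\ge\lambda\sqrt n/(2CH)-\lambda L$. On the other hand,

$$F_\lambda(\beta^*)+\lambda L\le3(2+\lambda L)=3\lambda\sqrt n/\tau=o(\lambda\sqrt n).$$

This proves the required inequality. Steps 1 and 2 now apply to every global minimizer, and $\alpha$ was arbitrary. ∎

**Proof of Corollary 1.** Assumption 2 holds for all small enough $\zeta$.

For (i), choose $\lambda$ so that $\tau=\sqrt{2\log(p/s)}$. This is possible with $\lambda=O(\sqrt{\log n/n})$, because $2/(\lambda\sqrt n)=1/\tau-1/t\ge c/\tau$. Then $p\,m(\tau)\le Cs$, and Theorem 2 applies.

For (ii), Lemma 2 gives $p\,m(t)=n^{a-g+o(1)}$ with $b<a-g<1$. The lower bound is Theorem 1(i). For the upper bound, take $\lambda=(\log n)^2/\sqrt n$. Then $0\le t-\tau\le2t^2/(\log n)^2$, so $m(\tau)/m(t)\to1$ by Lemma 2. The second term of (5) is negligible.

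Statement (iii) follows from Theorem 1(ii). ∎

## Appendix E. Proof of Theorem 3

**Statement (i).** Let $\Pi$ be the orthogonal projection onto $\ker X$. Almost surely each column of $X$ lies in the span of the others, so $\Pi_{ii}>0$ for all $i$. Take $K=\Pi+xI$ with $x\downarrow0$. The coefficients $\beta^{(i)}(K)$ stay bounded, and $r_i(K)=x\|X_i\|_2/(\sqrt n(\Pi_{ii}+x))\to0$. Hence the infimum is zero.

It is not attained, because $XK\ne0$ for invertible $K$. Along any minimizing sequence all residuals tend to zero, which gives the limit of $\mathcal E_i$.

**Statement (ii).** Fix a node $i$, and use the notation of Appendix D for the regression of $X_i$ on $X_{-i}$, without rescaling. We show that, simultaneously for all nodes and all $\beta\in\mathbb R^{p-1}$,

$$F_\lambda(\beta)-F_\lambda(\beta^*)\ge\tfrac12D^2-C\lambda^2d. \tag{12}$$

Summing (12) over the nodes proves the statement.

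The noise $\varepsilon^{(i)}$ is independent of $X_{-i}$, and its entries have variance $1/K^*_{ii}\in[1/M,M]$. With high probability, all nodes satisfy

$$c\le r_0\le C,\qquad\|X_i\|_2\le C\sqrt n,\qquad\|z\|_\infty\le C\sqrt{\log p}.$$

Also $L\le M^2\sqrt d$, so $\lambda L\le1$ for small $c_0$. We choose a small $\theta\le1/2$ first, and then a large $A$.

*Small residuals.* Suppose $r<\theta r_0$. If $n\ge2p$, the ratio $\min_\beta r^2/r_0^2$ has a beta distribution with mean $(n-p+1)/n>1/2$. It exceeds $1/4$ at all nodes with high probability, so this case is empty.

In general, write $X=W\Sigma^{1/2}$. Apply Lemma 3 with $u_i=\Sigma^{-1/2}e_i/\sqrt{K_{ii}^*}$, where $e_i$ is the $i$th coordinate vector. Take $b=\Sigma^{1/2}\bar\beta$, where $\bar\beta_i=1$ and $\bar\beta_{-i}=-\beta$. With $T=1+\|\beta\|_2$, we obtain

$$1\le C\big\{rT+(\log p)\min(rT,T^2/n)\big\}. \tag{13}$$

Since $\|X_{-i}\beta\|_2\le C\sqrt n$, Lemma 1(b) gives $T\le C_1(1+\|\beta\|_1/\sqrt n)$, with $C_1$ independent of $\theta$. For small $\theta$ and large $p$, inequality (13) rules out $T\le2C_1$. Hence $\|\beta\|_1\ge\sqrt n\,T/(2C_1)$.

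Inequality (13) also gives $rT\ge c/\log p$. Therefore

$$F_\lambda(\beta)\ge\lambda r\|\beta\|_1\ge c\lambda\sqrt n/\log p\ge cA .$$

Both $F_\lambda(\beta^*)$ and $D\le2r_0$ are bounded, so (12) holds for large $A$.

*Large residuals.* Suppose $r\ge\theta r_0$. Put $\Gamma=1+\lambda L/(r+r_0)\in[1,C]$ and $w=\lambda r/\Gamma$. By (9) and (10),

$$F_\lambda(\beta)-F_\lambda(\beta^*)=\Gamma\Big\{D^2-\frac{2r_0\langle z,\Delta\rangle}{\sqrt n}+w(\|\beta\|_1-L)\Big\}.$$

If $\lambda\ge A\sqrt{\log p/n}$ with $A$ large, then $w\ge4r_0\|z\|_\infty/\sqrt n$. By (6), the expression in braces is at least

$$D^2+w\big(\tfrac12\|\Delta\|_1-2\sqrt d\|\Delta\|_2\big).$$

Lemma 1(b) gives $\|\Delta\|_2\le C(D+\|\Delta\|_1/\sqrt n)$. Moreover, $\sqrt{d/n}\le\lambda\sqrt d\le c_0$ and $w\le\lambda(r_0+D)$. For small $c_0$, the last display is therefore at least

$$D^2-C\lambda\sqrt d\,(r_0+D)D\ge\tfrac12D^2-C\lambda^2d .$$

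Multiplying by $\Gamma$ proves (12). ∎

## Appendix F. Proof of Theorem 4

Put $\sigma^2=1-\rho^2$ and $\nu=\sqrt{\log p/n}=o(1)$. Let $i'$ be the partner of node $i$. Write $U_i=X_{i'}$ and $X_i=\rho U_i+\sigma\xi_i$, so that $U_i$ and $\xi_i$ are independent standard Gaussian vectors.

By Bernstein's inequality, with high probability all the $U_i$ and $\xi_i$ have norm $\sqrt n(1+O(\nu))$, and any two independent ones have inner product $O(n\nu)$. We work on this event. All error terms below are uniform in the nodes and in $\lambda$.

Regress $X_i$ on $U_i$ alone, with coefficient $b$. The least squares coefficient is $b_i^\circ=\rho+O(\sigma\nu)$, and its root mean squared residual is $r_\circ=\sigma(1+o(1))$. Put $k=\|U_i\|_2/\sqrt n$ and $x=k(b_i^\circ-b)$, so that $r^2=r_\circ^2+x^2$.

Suppose $0<b_i<b_i^\circ$ for all $i$. Then $b_ib_{i'}<b_i^\circ b_{i'}^\circ\le1$ by the Cauchy–Schwarz inequality. These coefficients are therefore realized by the positive definite block-diagonal matrix with

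$$K_{ii}=1/b_i,\qquad K_{ii'}=-1. \tag{14}$$

**Step 1: Coefficients within a pair.** In Statements (i) and (ii), $\sigma=O(\nu)$. Let $b_i\ne0$ be a local minimizer of $f_i(b)=r^2+\lambda r|b|$. The derivative of $f_i$ is negative for $b<0$ and positive for $b\ge b_i^\circ$, so $0<b_i<b_i^\circ$. On this interval,

$$\frac{df_i}{dx}=\lambda x\Big\{\frac2\lambda-g(x)\Big\},\qquad g(x)=\frac r{kx}-\frac br,\qquad g'(x)=\frac{1-r_\circ^2/x^2}{kr}+\frac{bx}{r^3}.$$

For $x\ge r_\circ$ we have $g'>0$, so a critical point there is a strict local maximum. Hence $x<r_\circ$, which gives $b_i=1+o(1)$ and $r^2\le2r_\circ^2$. Next, $g(x)=2/\lambda>0$ gives $x<r^2/(kb_i)=O(\sigma\nu)$. The residual is thus $e_i=\sigma(\xi_i+O(\nu)U_i)$, and $r_i=\sigma(1+o(1))$.

For $j$ outside the pair of $i$, it follows that

$$z_{ij}:=\frac{\langle X_j,e_i\rangle}{\|e_i\|_2}=\frac{\langle U_j,\xi_i\rangle}{\sqrt n}+o(\sqrt{\log p}). \tag{15}$$

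**Step 2: Adding a false edge.** Let $K$ have the true graph, with coefficients as in Step 1. For $i,j$ in different pairs, set $K_{ij}=K_{ji}=-h$. As $h\to0$, the change in $G_\lambda$ is

$$\alpha_i(\tau_i|h|-z_{ij}h)+\alpha_j(\tau_j|h|-z_{ji}h)+o(|h|), \tag{16}$$

where

$$\alpha_i=\frac{2r_i+\lambda b_i}{K_{ii}\sqrt n}>0,\qquad\tau_i=\frac{\sqrt n}{2/\lambda+b_i/r_i}\le(1+o(1))\,\sigma\sqrt n .$$

**Statement (i).** Suppose $K$ is a local minimizer with the true graph. Varying $K_{ii}$ changes only $b_i$, so Step 1 applies. By (16), a contradiction follows if some $i,j$ satisfy both $z_{ij}>\tau_i$ and $z_{ji}>\tau_j$.

Select one node from each pair, and split these nodes into sets $I$ and $J$ whose sizes differ by at most one. Fix $\kappa'\in(\max\{\kappa,1\},2)$ and put $u=\sqrt{\kappa'\log p}$. For $i\in I$ and $j\in J$, define

$$E_{ij}=\big\{\langle U_j,\xi_i\rangle>u\|\xi_i\|_2,\ \ \langle\xi_j,U_i\rangle>u\|U_i\|_2\big\}.$$

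Condition on $(U_i,\xi_i)_{i\in I}$ only, with these vectors satisfying the norm and inner product bounds above. Then $\mathbb P(E_{ij})=\mathbb P(Z>u)^2=p^{-\kappa'+o(1)}$.

Two jointly Gaussian standard variables with correlation $O(\nu)$ both exceed $u$ with probability at most $\exp(-u^2/(1+O(\nu)))$, by the tail bound for their sum. Hence $\mathbb P(E_{ij}\cap E_{lj})\le p^{-2\kappa'+o(1)}$ for $i\ne l$. Since $\kappa'>1$, Bonferroni's inequality gives

$$\mathbb P\Big(\bigcup_{i\in I}E_{ij}\Big)\ge p^{1-\kappa'+o(1)}.$$

These unions are conditionally independent over $j\in J$. Since $\kappa'<2$, one of them occurs with high probability. On $E_{ij}$, equation (15) gives $z_{ij},z_{ji}\ge(1-o(1))u$. This exceeds $\tau_i$ and $\tau_j$ for every $\lambda$.

**Statement (ii).** Let $\lambda=1$, and let $b_i$ minimize $f_i$ globally. It is nonzero, because $f_i(b_i^\circ)=O(\sigma)$ while $f_i(0)=1+o(1)$. Define $K^0$ by (14). Then $\alpha_i=(1+o(1))/\sqrt n$ and $\tau_i=(1+o(1))\sqrt{\kappa\log p}$.

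Given $(U_i,\xi_i)$, the variable $(\langle U_j,\xi_i\rangle+\langle U_i,\xi_j\rangle)/\sqrt n$ is centered Gaussian with variance $2+o(1)$. A union bound and (15) give $\max|z_{ij}+z_{ji}|\le(1+o_P(1))\sqrt{8\log p}$. Each $z_{ij}$ is $O(\sqrt{\log p})$. As $\kappa>2$, with high probability

$$|\alpha_iz_{ij}+\alpha_jz_{ji}|<\alpha_i\tau_i+\alpha_j\tau_j$$

for all $i,j$ in different pairs.

Near $K^0$, write $G_1(K)=S(K)+\sum w_{ij}(K)|K_{ij}|$. The sum is over non-edges, $w_{ij}=r_i/K_{ii}+r_j/K_{jj}$ is continuous, and $S$ is continuously differentiable. The last display says that $|\partial S/\partial K_{ij}|<w_{ij}$ at $K^0$.

By continuity, on a small ball around $K^0$ the supremum of each such derivative is below the infimum of the corresponding weight. In that ball, setting the non-edge entries to zero cannot increase $G_1$. The resulting block-diagonal matrix has value at least $\sum_i\min f_i=G_1(K^0)$. So $K^0$ is a local minimizer.

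**Statement (iii).** We use the primal–dual witness argument of Wainwright (2009). For each node, minimize $r+3\nu|b|$ using only the partner. The solution has $x=3\nu r_\circ/\sqrt{k^2-9\nu^2}=o(1)$, so $0<b_i<b_i^\circ$.

Its residual $e_i$ is independent of the other pairs. Hence $\langle X_j,e_i\rangle/\|e_i\|_2$ is standard normal for each $j$ outside the pair. With high probability, all these variables are smaller in absolute value than $3\sqrt{\log p}=3\nu\sqrt n$.

This is strict dual feasibility for the full convex problem of minimizing $r+3\nu\|\beta\|_1$. So every solution is supported on the partner, and the solution is unique by strict convexity of $\sqrt{r_\circ^2+x^2}$. The matrix (14) realizes all $p$ nodewise solutions at once. It therefore minimizes the sum of their squared objectives, and every minimizer of that sum has the same coefficients. ∎
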